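\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Not}[Def]{Notation}
\newtheorem{Ass}{Assumption}
\theoremstyle{plain}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Prop}[Def]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{\textbf{The Bakushinski{\u\i} veto for statistical inverse problems:\\ a short proof of Becker's theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.} Becker showed that no purely data driven regularization of an ill-posed problem converges for all noise distributions at once, whereas such methods do exist for certain fixed distributions. We prove both statements in about one page. The regularization parameter is given by a single series, and its analysis needs only the triangle inequality and dominated convergence. The argument yields convergence in mean square for every solution as soon as the noise violates Picard's condition almost surely, as Gaussian white noise does. A supplement shows that this covers every fixed distribution for which the veto fails.
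\end{quote}

\section{Introduction}

Suppose that a signal $x$ is to be recovered from one observation $Y_\delta=Tx+\delta\Xi$, where the operator $T$ is compact, $\Xi$ is noise and the noise level $\delta$ is unknown. If the noise is deterministic and the problem is ill-posed, no method which sees only the data can converge in the worst case as $\delta\to0$. This is the Bakushinski{\u\i} veto \cite{Bak}. Becker \cite[Theorem 4.1]{Becker} proved that for random noise the answer depends on the admitted distributions: the veto persists if all of them are admitted, and it fails for certain fixed ones.

The second statement is the laborious one. In \cite{Becker} it is obtained for Gaussian white noise by discretizing the data, estimating $\delta$ from differences, controlling the estimate by Gaussian concentration and a fourth moment bound, and inserting it into Lepski{\u\i}'s principle as analyzed by Math\'e and Pereverzev \cite{MP}. The closest later work is due to Jahn \cite[Theorem 2.1]{Jahn}, who proved convergence in probability for a modified heuristic discrepancy principle under white noise that need not be Gaussian. His proof rests on a maximal inequality for backward martingales, followed by separate upper and lower estimates of the selected truncation index. A third route is folklore: under Gaussian white noise the strong law of large numbers recovers $\delta$ from the tail of the coefficient sequence, and one can then appeal to a convergence theorem for known $\delta$. Related results use a random signal \cite{BR}, repeated measurements \cite{HJP}, or noise conditions of Muckenhoupt type \cite{KN,KPP}.

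All three routes depend on the fact that averages of the squared noise concentrate. We show that this step can be left out. Our proof uses no concentration inequality, law of large numbers or independence, and it neither estimates $\delta$ consistently nor compares regularized solutions with each other. It only uses that the Picard series of the exact data converges while that of the noise diverges. This distinction is a familiar one. It underlies parameter choices based on the discrete Picard condition \cite{Hansen,LM}, and it is well known that the proof of the veto relies on perturbed data in the domain of the generalized inverse, see e.g.\ \cite{Clason}. Our contribution is formula \eqref{eq:rule}, which turns the distinction directly into a convergent method.

Sections \ref{sec:classic} and \ref{sec:stat} recall the definitions of \cite{Becker}. The theorem is proved in section \ref{sec:main}. Section \ref{sec:supp} contains supplements on which the proof does not depend.

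\section{Classic inverse problems}\label{sec:classic}

Let $T:\HH_1\to\HH_2$ be a compact linear operator between real separable Hilbert spaces, with range $\mathcal R(T)$ and generalized inverse $T^+$.

\begin{Not}[Singular system]
Let $(s_j;v_j,u_j)$ be the singular system of $T$, so that $Tv_j=s_ju_j$ and $s_1\ge s_2\ge\dots>0$. The range is closed exactly if this system is finite. Otherwise $s_j\to0$ and the problem is called ill-posed. For $y\in\mathcal D(T^+)$ we always write
\[
x:=T^+y=\sum_j x_jv_j,\qquad y_j:=\langle y,u_j\rangle=s_jx_j .
\]
Functions of sequences are applied to elements of $\HH_2$ through their coefficients with respect to the $u_j$.
\end{Not}

\begin{Def}[Linear regularization, {\cite[Definition 2.2 and Assumption 2]{Becker}}]\label{def:filter}
A filter is a family of real functions $F_a$ on $(0,\|T\|^2]$, depending measurably on $a>0$, such that with $b_a(\vartheta):=1-\vartheta F_a(\vartheta)$ and some constants $\gamma_0,\gamma$
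\[
\lim_{a\to0}b_a(s_j^2)=0,\qquad |b_a(s_j^2)|\le\gamma_0,\qquad |F_a(\vartheta)|\le\gamma/a
\qquad\text{for all }j,a,\vartheta .
\]
The associated regularization $R=\{R_a\}_{a>0}$ is given by $R_az:=\sum_jF_a(s_j^2)s_jz_jv_j$ for all real sequences $z$ with $\sum_js_j^2z_j^2<\infty$.
\end{Def}

In \cite{Becker} the second bound is required only for small $a$. For the remaining $a$ it follows from the third one, with a larger $\gamma_0$. The further requirement $s_j|F_a(s_j^2)|<\gamma_*/\sqrt a$ made there follows from the second and third bounds together.

\begin{Ex}
Tikhonov regularization has the filter $F_a(\vartheta)=1/(a+\vartheta)$. Spectral cut-off has $F_a(\vartheta)=1/\vartheta$ for $\vartheta>a$ and $F_a(\vartheta)=0$ otherwise.
\end{Ex}

Two standard facts can be read off from the definition. First,
\begin{equation}\label{eq:stab}
\|R_az\|^2\le\gamma^2a^{-2}\sum_js_j^2z_j^2 .
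\end{equation}
Second, $\|x-R_ay\|^2=\sum_jb_a(s_j^2)^2x_j^2$, so that by dominated convergence
\begin{equation}\label{eq:bias}
\|x-R_ay\|\le\gamma_0\|x\|\qquad\text{and}\qquad\lim_{a\to0}\|x-R_ay\|=0 .
\end{equation}

\section{Statistical inverse problems}\label{sec:stat}

\subsection{Statistical setting}

\begin{Not}[Observation model]
A Hilbert-space process is a bounded linear map $\Xi:\HH_2\to L^2(\Omega,\mathcal F,\PP)$, written $u\mapsto\langle\Xi,u\rangle$. Its distribution is denoted by $\PP^\Xi$, and $\W_0$ is the class of the distributions of all centered processes. The noise is normalized by $\|\mathrm{Cov}_\Xi\|\le1$, which for centered $\Xi$ means $\E\langle\Xi,u\rangle^2\le\|u\|^2$ for all $u$. The observation $Y_\delta=y+\delta\Xi$ is identified with the sequence
\[
Y_{\delta,j}=s_jx_j+\delta\xi_j,\qquad \xi_j:=\langle\Xi,u_j\rangle .
\]
\end{Not}

\begin{Ex}\label{ex:white}
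For Gaussian white noise the $\xi_j$ are independent and standard normal. If there are infinitely many, they are almost surely unbounded, because $\PP(\sup_j|\xi_j|\le c)=\lim_n\PP(|\xi_1|\le c)^n=0$ for every $c$.
\end{Ex}

We keep the standing assumption of \cite{Becker}. Remark \ref{rem:compact} shows how to do without it.

\begin{Ass}\label{ass:HS}
The operator $T$ is Hilbert-Schmidt, i.e.\ $\sum_js_j^2<\infty$.
\end{Ass}

For centered and normalized noise the random variable
\[
M:=\sum_js_j^2\xi_j^2
\]
is then integrable. In particular, almost surely $R_aY_\delta\in\HH_1$ is defined for all $a$ and $\delta$.

\subsection{Convergent statistical regularization}

\begin{Def}[{\cite[Definition 3.20]{Becker}}]\label{def:conv}
A purely data driven method $(R,\alpha)$ consists of a regularization $R$ and a measurable function $\alpha$ of the data sequence with values in $(0,\infty)$. It is convergent w.r.t.\ a class $\W$ of distributions if
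\[
\|x-R_{\alpha(Y^{(k)})}Y^{(k)}\|\to0\quad\text{in probability}
\]
for all $y\in\mathcal D(T^+)$ and all $Y^{(k)}=y+\delta_k\Xi^{(k)}$ with $0<\delta_k\to0$, $\PP^{\Xi^{(k)}}\in\W$ and $\|\mathrm{Cov}_{\Xi^{(k)}}\|\le1$.
\end{Def}

The distribution of the error depends on the noise only through its distribution. For $\W=\{\PP^\Xi\}$ it therefore suffices to fix one process $\Xi$ and to let $\delta\to0$.

\section{The Bakushinski{\u\i} veto for statistical inverse problems}

\subsection{The theorem and its proof}\label{sec:main}

The first statement below is that of \cite[Theorem 4.1]{Becker}. The second one is asserted there for certain distributions, with Gaussian white noise and Tikhonov regularization as the example.

\begin{Thm}\label{thm:main}\hfill
\begin{enumerate}
\item There is a purely data driven method which is convergent w.r.t.\ $\W_0$ if and only if $\mathcal R(T)$ is closed.
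\item Let $\mathcal R(T)$ be nonclosed and let $\Xi$ be a centered process with $\|\mathrm{Cov}_\Xi\|\le1$ and
\begin{equation}\label{eq:picard}
\sum_j\xi_j^2/s_j^2=\infty\quad\text{almost surely.}
\end{equation}
Then every regularization $R$ can be completed to a purely data driven method $(R,\alpha)$ which is convergent w.r.t.\ $\{\PP^\Xi\}$, even in mean square.
\end{enumerate}
\end{Thm}

Gaussian white noise satisfies \eqref{eq:picard} by example \ref{ex:white}. The second statement needs one definition as preparation.

\begin{Def}[The parameter choice]\label{def:rule}
For a sequence $z$ consider the seminorms $\|z\|_n:=(\sum_{j\le n}z_j^2/s_j^2)^{1/2}$. Given integers $1\le n_1<n_2<\dots$, we set
\begin{equation}\label{eq:rule}
w(z):=\sum_{k\ge1}\frac1{1+\|z\|_{n_k}},\qquad \alpha(z):=w(z)^{-1/2},
\end{equation}
with $\alpha(z):=1$ if the series diverges. This function is measurable and positive.
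\end{Def}

\begin{Rem}[Outline]
Exact data satisfy $\|y\|_n\le\|x\|$ for all $n$, so $w(y)=\infty$. For pure noise the series converges if the $n_k$ grow fast enough. In between, $w(Y_\delta)$ tends to infinity, but no faster than $1/\delta$.
\end{Rem}

\begin{proof}[Proof of theorem \ref{thm:main}]
(1) If $\mathcal R(T)$ is closed, there are finitely many $s_j$. Spectral cut-off with a constant parameter below all $s_j^2$ has mean squared error at most $\delta^2\sum_js_j^{-2}$, which tends to zero.

Now let $\mathcal R(T)$ be nonclosed and suppose that $(R,\alpha)$ is convergent w.r.t.\ $\W_0$. The choice $\Xi^{(k)}=0$ shows that $R_{\alpha(y)}y=T^+y$ for all $y\in\mathcal D(T^+)$. In particular the method maps the data $\pm s_ku_k$ to $\pm v_k$. Take $y=0$, $\delta_k=s_k$ and $\Xi^{(k)}=\sigma u_k$ with a fair random sign $\sigma$. This noise is centered, its covariance has norm one, and $\delta_k\to0$. But $Y^{(k)}=\pm s_ku_k$, so the error equals $1$ for every $k$, a contradiction.

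\medskip
(2) Since $M$ is integrable and $\|\xi\|_n\to\infty$ almost surely, dominated convergence gives $\E[M/(1+\|\xi\|_n)]\to0$. Choose the $n_k$ such that these expectations are summable along them, that is,
\begin{equation}\label{eq:C}
C:=\E[M\,w(\xi)]<\infty .
\end{equation}
This choice depends only on $T$ and $\PP^\Xi$. By \eqref{eq:picard} we have $M>0$, and hence $w(\xi)<\infty$, almost surely. Fix $y\in\mathcal D(T^+)$, let $0<\delta\le1$ and write $\alpha=\alpha(Y_\delta)$ for the parameter \eqref{eq:rule}. The error splits as
\[
x-R_\alpha Y_\delta=(x-R_\alpha y)-\delta R_\alpha\xi .
\]

\emph{The noise term.} From $\delta\xi=Y_\delta-y$ and the triangle inequality we get
\[
\delta\,(1+\|\xi\|_n)\le1+\|x\|+\|Y_\delta\|_n\le(1+\|x\|)(1+\|Y_\delta\|_n).
\]
Taking reciprocals and summing over $n=n_k$ yields $\delta\,w(Y_\delta)\le(1+\|x\|)\,w(\xi)$. Thus $\alpha^{-2}=w(Y_\delta)<\infty$ almost surely, and by \eqref{eq:stab} and \eqref{eq:C}
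\begin{equation}\label{eq:noise}
\E\|\delta R_\alpha\xi\|^2\le\gamma^2\delta^2\,\E[M\,w(Y_\delta)]\le\gamma^2C\,(1+\|x\|)\,\delta\longrightarrow0 .
\end{equation}

\emph{The bias term.} Keeping only the first $K$ terms of the series, we find
\begin{equation}\label{eq:lower}
w(Y_\delta)\ge\frac K{1+\|x\|+\delta\|\xi\|_{n_K}}\longrightarrow\frac K{1+\|x\|}\qquad(\delta\to0).
\end{equation}
As $K$ is arbitrary, $\alpha\to0$ almost surely. By \eqref{eq:bias} and dominated convergence, $\E\|x-R_\alpha y\|^2\to0$.
\end{proof}

\begin{Rem}[Generalization and sources]
The proof of (1) applies unchanged to the class of $\HH_2$-valued noise with $\E\|\Xi\|^2\le1$, and with $\sigma\equiv1$ to the Dirac measures. These are the two further classes named in \cite{Becker}. Its second half is Bakushinski{\u\i}'s argument \cite{Bak} applied to the singular vectors, and a random sign already appears in \cite[Proposition 3.27]{Becker}. The inequality used for the noise term is an elementary form of Peetre's inequality.
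\end{Rem}

\subsection{Supplements}\label{sec:supp}

\begin{Rem}[Uniformity]
The proof in \cite{Becker} ends with mean square convergence that is uniform over a source set $\{\varphi(T^*T)v:\|v\|\le\rho\}$, where $\varphi$ is increasing and $\varphi(0)=\varphi(0+)=0$. Our proof gives this as well. Let $x=x(\delta)$ vary in any relatively compact subset of $\ker(T)^\perp$. The bounds \eqref{eq:noise} and \eqref{eq:lower} involve $x$ only through its norm. The limit in \eqref{eq:bias} is uniform on such a set because the operators $I-R_aT$ are uniformly bounded. Hence the mean squared error still tends to zero. Source sets are relatively compact since $\varphi(T^*T)$ is compact.
\end{Rem}

\begin{Rem}[Explicit procedure and finitely many data]
For Gaussian white noise one can take $n_k=2^k$, whatever the operator. Indeed, $\E M^2\le3(\sum_js_j^2)^2$, and $\E\|\xi\|_n^{-2}\le s_1^2\,\E[1/\chi_n^2]=s_1^2/(n-2)$ for $n\ge3$. The Cauchy-Schwarz inequality gives $\E[M/(1+\|\xi\|_n)]=O(n^{-1/2})$, and \eqref{eq:C} follows.

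If only the first $N\ge n_1$ coefficients are observed, restrict the series \eqref{eq:rule} to $n_k\le N$ and the series for $R_a$ to $j\le N$. This decreases $w$, so \eqref{eq:noise} remains true. The bound \eqref{eq:lower} holds once $N\ge n_K$, and the squared bias at any given parameter grows by at most $\sum_{j>N}x_j^2$. The truncated method therefore converges in mean square whenever $\delta\to0$ and $N\to\infty$. No relation between $N$ and $\delta$ is needed.
\end{Rem}

\begin{Rem}[Compact operators]\label{rem:compact}
Statement (1) did not use assumption \ref{ass:HS}. For spectral cut-off it can be dropped from (2), too. Use $M:=\sum_j2^{-j}\xi_j^2$ in \eqref{eq:C} and, for $w(z)<\infty$, set $\alpha(z):=s_m^2$, where $m$ is the least index with $2^ms_m^{-2}>w(z)$. Every $j$ with $s_j^2>\alpha(z)$ is smaller than $m$ and thus satisfies $s_j^{-2}\le2^{-j}w(z)$. Hence $\|R_{\alpha(z)}\xi\|^2\le M\,w(z)$. Moreover $\alpha(z)\to0$ when $w(z)\to\infty$. The proof used no other property of $\alpha$.
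\end{Rem}

Finally we show that the short argument reaches every fixed distribution for which the veto fails. We combine the usual averaging construction of almost invariant measures with an infinite convolution, a device known from the theory of Haar null sets \cite{Chr}.

\begin{Prop}[Necessity]\label{prop:nec}
Let $\mathcal R(T)$ be nonclosed and let $\Xi$ be a centered process with $\|\mathrm{Cov}_\Xi\|\le1$. If some purely data driven method is convergent w.r.t.\ $\{\PP^\Xi\}$, then \eqref{eq:picard} holds.
\end{Prop}

\begin{proof}
Suppose that $(R,\alpha)$ is convergent and that $A:=\{\sum_j\xi_j^2/s_j^2<\infty\}$ has positive probability. Let $\eta$ have the conditional distribution of $\sum_js_j^{-1}\xi_jv_j$ given $A$. On $\ker(T)^\perp$ consider the measurable function $e(x):=\|x-R_{\alpha(Tx)}Tx\|$. Given $A$, the data $Tx+\delta\Xi$ are distributed as the coefficients of $T(x+\delta\eta)$. Since $\delta\eta\to0$, the convergence of the method implies
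\begin{equation}\label{eq:e}
e(x+\delta\eta)\to0\quad\text{in probability as }\delta\to0,\text{ for every }x\in\ker(T)^\perp .
\end{equation}
On the other hand $e(x)>0$ if all $x_j\ne0$, because $|F_a|\le\gamma/a$ forces $b_a(s_j^2)\to1$ as $j\to\infty$ for each $a$.

Take $U$ uniform on $[0,1]$, $N_k$ uniform on $\{1,\dots,k\}$, and copies $\eta_{k,i}$ of $\eta$, such that all these variables and $\eta$ are independent. Put $S_k:=\sum_{i\le N_k}\eta_{k,i}$ and choose $\delta_k\in(0,1/k]$ with $\PP(\delta_k\|S_k\|>2^{-k})\le2^{-k}$. By the Borel-Cantelli lemma
\[
X:=U\sum_j2^{-j}v_j+\sum_k\delta_kS_k
\]
converges almost surely. Owing to $U$, each coefficient of $X$ has a density, so $e(X)>0$ almost surely. Adding $\delta_k\eta$ to $X$ has the same effect on the distribution as replacing $N_k$ by $N_k+1$, which changes the probability of any event by at most $1/k$. Thus, for every $\epsilon>0$,
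\[
\PP(e(X)>\epsilon)\le\PP(e(X+\delta_k\eta)>\epsilon)+1/k .
\]
The right-hand side tends to zero by conditioning on $X$, \eqref{eq:e} and dominated convergence. So $e(X)=0$ almost surely, a contradiction.
\end{proof}

\section{Conclusion}

Both halves of Becker's theorem come down to whether noisy data can be mistaken for exact data. In $\W_0$ they can, and the singular vectors exhibit the veto. For a fixed distribution with \eqref{eq:picard} they cannot, and the series \eqref{eq:rule} supplies a convergent parameter choice. Together with proposition \ref{prop:nec} this answers the last question of \cite{Becker} for classes consisting of one centered distribution.

Our parameter choice is designed for a short proof. It depends on the distribution through the integers $n_k$, and we claim no convergence rates for it. It would be interesting to know which rates are attainable under \eqref{eq:picard} alone, and what replaces this condition for general classes $\W$.

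\end{document}
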